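\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\T}{\mathrm{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xo}{\mathbf{0}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of R-Linear Convergence of the Regularized Barzilai-Borwein Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the regularized Barzilai-Borwein (RBB) method converges R-linearly on strictly convex quadratics, in every dimension and for every sequence of nonnegative regularization parameters. The gradient is measured in a maximum norm weighted by a negative power of the Hessian. One application of Jensen's inequality shows that this norm satisfies $M_{k+1}\le\max\{\theta M_k,\theta^2M_{k-1}\}$, where $\theta=1-1/\kappa$ and $\kappa$ is the condition number. No induction over the eigenvalues and no compactness argument is needed. A variant of the proof covers bounded delays and gives an explicit constant that does not depend on the dimension.
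\end{abstract}

\section{Introduction}

We study the quadratic problem
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^n} f(\x)=\frac12\x^{\T}A\x-\mathbf{b}^{\T}\x,
\end{equation}
where $A$ is symmetric with eigenvalues $a_1\ge\dots\ge a_n>0$ and condition number $\kappa=a_1/a_n$. With $\g_k=\nabla f(\x_k)$, a gradient method takes the steps
\begin{equation}\label{eq:iteration}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad k\ge1.
\end{equation}
Put $\s_{k-1}=\x_k-\x_{k-1}$ and $\y_{k-1}=\g_k-\g_{k-1}$. The two rules of Barzilai and Borwein (BB) \cite{BB} are
\[
\alpha_k^{BB1}=\frac{\s_{k-1}^{\T}\y_{k-1}}{\s_{k-1}^{\T}\s_{k-1}}
\qquad\text{and}\qquad
\alpha_k^{BB2}=\frac{\y_{k-1}^{\T}\y_{k-1}}{\s_{k-1}^{\T}\y_{k-1}}.
\]
Under either rule, both $f(\x_k)$ and $\|\g_k\|_2$ may increase from one step to the next. This is the main obstacle to a convergence proof.

Raydan \cite{Raydan} proved that the BB method converges on \eqref{eq:problem}, and Dai and Liao \cite{DaiLiao} proved that it does so R-linearly. Both proofs treat the components of the gradient one after another, beginning with the smallest eigenvalue. This approach was carried over to longer delays by Friedlander et al.\ \cite{FMMR}, to a general class of step sizes by Dai \cite{Dai}, and to Hilbert spaces by Azmi and Kunisch \cite{AK}. Its simplest form known to us, and the work closest to ours, is that of Li and Sun \cite{LiSun}, who obtained the rate $1-1/\kappa$; see also \cite{LiHuang} for other step sizes.

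In 2026, Yang and Yuan gave two further proofs of R-linear convergence. One deduces it from Raydan's theorem by compactness \cite{YYcone}. The other combines a Lyapunov function of the two extreme components with compactness and an induction over subsets of the spectrum \cite{YYlyap}. Both concern rules with a fixed spectral weight, and neither gives an explicit rate for $\|\g_k\|_2$. By a longer analysis \cite{YYsharp}, the same authors found the sharp worst-case asymptotic factor $(\kappa-1)/(\kappa+1)$ of BB1 and BB2.

The regularized BB (RBB) method is due to An and Xu \cite{AnXu}. In the form studied by Xu \cite{Xu}, it uses
\begin{equation}\label{eq:RBB}
\alpha_k^{RBB}=\frac{\s_{k-1}^{\T}\y_{k-1}+\tau_k\,\y_{k-1}^{\T}\y_{k-1}}{\s_{k-1}^{\T}\s_{k-1}+\tau_k\,\s_{k-1}^{\T}\y_{k-1}},
\end{equation}
where the parameter $\tau_k\ge0$ may change at every iteration. The main result of that paper \cite[Theorem~4]{Xu} states that the method either terminates or converges R-linearly. The argument there rests on the oscillation of a second-order difference equation for the ratio of two parts of the gradient. The statement can also be reached by the componentwise inductions of \cite{Dai,LiSun}. Our aim is a simpler proof, and the contributions are the following.
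\begin{itemize}
\item We exhibit a fixed norm in which each gradient is bounded by a contraction of the two before it. This single inequality replaces the induction over the spectrum. It yields Xu's theorem, with rate $1-1/\kappa$, for every sequence $\tau_k\ge0$ and every positive first step.
\item By a small change of norm, we treat step sizes with bounded delay in any dimension. The resulting constant is explicit and depends only on $\kappa$ and the delay.
\end{itemize}

Section~\ref{sec:main} contains the complete proof of the main theorem. Section~\ref{sec:unified} gives the extension, on which the main theorem does not depend.

\section{Convergence analysis}\label{sec:main}

\subsection{Preliminary settings}

Let $\x_1\in\mathbb{R}^n$ and $\alpha_1>0$ be arbitrary, and let $\alpha_k=\alpha_k^{RBB}$ for $k\ge2$. We assume that the method does not terminate, that is, $\g_k\ne\xo$ for all $k$. After an orthogonal change of variables, $A=\operatorname{diag}(a_1,\dots,a_n)$, and \eqref{eq:iteration} gives
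\begin{equation}\label{eq:component}
\g_{k+1}^{(i)}=\Big(1-\frac{a_i}{\alpha_k}\Big)\g_k^{(i)},\qquad i=1,\dots,n.
\end{equation}

Since $\s_{k-1}$ is a nonzero multiple of $\g_{k-1}$ and $\y_{k-1}=A\s_{k-1}$, the numbers $\alpha_k^{BB1}$ and $\alpha_k^{BB2}$ are the Rayleigh quotients of $A$ at $\g_{k-1}$ and $A^{1/2}\g_{k-1}$. The first is at most the second by the Cauchy-Schwarz inequality, and \eqref{eq:RBB} is a weighted mean of the two. Hence
\begin{equation}\label{eq:step}
a_n\le\frac{\g_{k-1}^{\T}A\g_{k-1}}{\g_{k-1}^{\T}\g_{k-1}}\le\alpha_k\le a_1,\qquad k\ge2.
\end{equation}
This is the only property of the RBB rule that we use.

If $\kappa=1$, then \eqref{eq:component} and \eqref{eq:step} give $\g_3=\xo$. Thus $\kappa>1$, and $\theta:=1-1/\kappa$ lies in $(0,1)$. From $a_n\le\alpha_k\le a_1$ we get
\begin{equation}\label{eq:factor}
-\kappa\theta=1-\kappa\le1-\frac{a_i}{\alpha_k}\le\theta,\qquad k\ge2.
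\end{equation}

\subsection{Convergence in any dimension}

By \eqref{eq:factor}, a component can fail to contract by the factor $\theta$ only if $a_i>(1+\theta)\alpha_k$. We therefore give little weight to large eigenvalues, and set
\begin{equation}\label{eq:norm}
M_k=\max_{1\le i\le n}a_i^{-p}\,|\g_k^{(i)}|,\qquad\text{where $p>0$ is defined by}\quad(1+\theta)^p=\kappa^2\sqrt n.
\end{equation}

\begin{lemma}\label{lem:key}
For every $k\ge3$, we have $M_{k+1}\le\max\{\theta M_k,\ \theta^2M_{k-1}\}$.
\end{lemma}

\begin{proof}
The weights $w_i=(\g_{k-1}^{(i)})^2/\|\g_{k-1}\|_2^2$ sum to $1$. By \eqref{eq:step} and Jensen's inequality for the convex function $t\mapsto t^{-2p}$,
\begin{equation}\label{eq:jensen}
\alpha_k^{-2p}\le\Big(\sum_{i=1}^n w_ia_i\Big)^{-2p}\le\sum_{i=1}^n w_ia_i^{-2p}\le\frac{nM_{k-1}^2}{\|\g_{k-1}\|_2^2}.
\end{equation}
Fix $i$. If $a_i\le(1+\theta)\alpha_k$, then $|1-a_i/\alpha_k|\le\theta$, so $a_i^{-p}|\g_{k+1}^{(i)}|\le\theta M_k$. If $a_i>(1+\theta)\alpha_k$, we apply \eqref{eq:factor} at steps $k$ and $k-1$, and then \eqref{eq:jensen}, to obtain
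\[
a_i^{-p}|\g_{k+1}^{(i)}|
\le\frac{(\kappa\theta)^2}{(1+\theta)^p}\,\alpha_k^{-p}\|\g_{k-1}\|_2
\le\frac{\kappa^2\sqrt n}{(1+\theta)^p}\,\theta^2M_{k-1}
=\theta^2M_{k-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Apply the RBB method to \eqref{eq:problem} with any $\x_1$, any $\alpha_1>0$ and any parameters $\tau_k\ge0$. Unless some $\g_k$ vanishes, $\|\g_k\|_2$ tends to zero R-linearly. More precisely, with $p$ as in \eqref{eq:norm},
\[
\|\g_k\|_2\le\sqrt n\,\kappa^{p+1}\Big(1-\frac1\kappa\Big)^{k-2}\|\g_2\|_2,\qquad k\ge2.
\]
\end{theorem}

\begin{proof}
The bound $M_k\le\kappa\theta^{k-2}M_2$ is trivial for $k=2$ and follows from \eqref{eq:factor} for $k=3$. Lemma~\ref{lem:key} extends it to all $k\ge2$. Finally, $\|\g_k\|_2\le\sqrt n\,a_1^pM_k$ and $M_2\le a_n^{-p}\|\g_2\|_2$.
\end{proof}

\begin{remark}
The idea that a component can grow only if it did not dominate the previous gradient goes back to \cite{Raydan,DaiLiao}. Li and Sun \cite{LiSun} combine it with a two-step growth bound, as we do. They then prove $|\g_k^{(i)}|\le F_i\theta^k$ by an induction on $i$, with a minimal-counterexample argument in $k$ at each stage and with each $F_i$ defined from the earlier constants. Here the weight $A^{-p}$ and inequality \eqref{eq:jensen} handle all components at once. Weighted maximum norms are a standard tool for iterations with delays \cite{BT}, but we have not seen this weight used with Jensen's inequality for BB-type methods.
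\end{remark}

\begin{remark}
The factor $\theta$ is the best that follows from \eqref{eq:step} alone: the choice $\alpha_k\equiv a_1$ satisfies \eqref{eq:step} and gives $\g_{k+1}^{(n)}=\theta\g_k^{(n)}$. We do not claim that $\theta$ is optimal for the rule \eqref{eq:RBB} itself. For $\tau_k\equiv0$, the smaller asymptotic factor of \cite{YYsharp} applies.
\end{remark}

\section{A unified bound for delayed gradient methods}\label{sec:unified}

Xu \cite[Section~3]{Xu} also discusses regularization by higher powers of $A$ and, for $n=2$, the delayed methods of \cite{FMMR}. All these rules have the form
\begin{equation}\label{eq:general}
\alpha_k=\frac{\uu^{\T}A\,\omega_k(A)\,\uu}{\uu^{\T}\omega_k(A)\,\uu},\qquad \uu=\g_{v(k)},\qquad \max\{1,k-m\}\le v(k)\le k,
\end{equation}
where $m\ge1$ is a fixed integer and $\omega_k$ is positive and nondecreasing on $[a_n,a_1]$. The regularized rules have $v(k)=k-1$ and $\omega_k(a)=1+\tau_ka^q$, and the delayed rules have $\omega_k(a)=a^{\rho(k)-1}$, with $q,\rho(k)\ge1$. Steepest descent has $v(k)=k$ and $\omega_k=1$.

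The quotient \eqref{eq:general} is a weighted mean of the eigenvalues, so it lies in $[a_n,a_1]$. Expanding Chebyshev's inequality
\[
\sum_{i,j}(a_i-a_j)\big(\omega_k(a_i)-\omega_k(a_j)\big)\big(\uu^{(i)}\uu^{(j)}\big)^2\ge0
\]
shows that it also satisfies
\begin{equation}\label{eq:delay}
\g_{v(k)}^{\T}A\g_{v(k)}\le\alpha_k\|\g_{v(k)}\|_2^2.
\end{equation}
These two properties suffice for R-linear convergence. To remove $n$ from the constant, we replace single components by spectral projections, and Jensen's inequality by Markov's.

\begin{theorem}\label{thm:delay}
Let $\kappa>1$, let $m\ge1$ be an integer, and let $\alpha_k\in[a_n,a_1]$ in \eqref{eq:iteration} for all $k\ge1$. Suppose that for each $k>m$, inequality \eqref{eq:delay} holds for some $v(k)\in\{k-m,\dots,k\}$. Put $\theta=1-1/\kappa$, $c=\sqrt{1+\theta}$ and $\delta=\sqrt{1-1/c}$, and define $r>0$ by $c^r=\kappa^{m+1}/\delta$. Then
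\[
\|\g_k\|_2\le\kappa^{r+m}\,\theta^{k-1}\|\g_1\|_2,\qquad k\ge1.
\]
\end{theorem}

\begin{proof}
Let $P_t$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalue at most $t$, and set
\[
N_k=\theta^{-k}\sup_{t>0}\,t^{-r}\|P_t\g_k\|_2.
\]
Since $P_{a_1}=I$ and $P_t=0$ for $t<a_n$,
\begin{equation}\label{eq:equiv}
a_1^{-r}\|\g_k\|_2\le\theta^kN_k\le a_n^{-r}\|\g_k\|_2.
\end{equation}
The bounds \eqref{eq:factor} now hold for all $k\ge1$, and they give $N_{k+1}\le\kappa N_k$.

Let $k>m$ and $v=v(k)$. By \eqref{eq:delay},
\[
c\alpha_k\|(I-P_{c\alpha_k})\g_v\|_2^2\le\g_v^{\T}A\g_v\le\alpha_k\|\g_v\|_2^2,
\]
and therefore
\begin{equation}\label{eq:markov}
\delta\|\g_v\|_2\le\|P_{c\alpha_k}\g_v\|_2\le(c\alpha_k)^r\theta^vN_v.
\end{equation}
If $t\le c^2\alpha_k=(1+\theta)\alpha_k$, then $t^{-r}\|P_t\g_{k+1}\|_2\le\theta\,t^{-r}\|P_t\g_k\|_2\le\theta^{k+1}N_k$. If $t>c^2\alpha_k$, then \eqref{eq:factor} and \eqref{eq:markov} give
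\[
t^{-r}\|P_t\g_{k+1}\|_2
\le(c^2\alpha_k)^{-r}(\kappa\theta)^{k+1-v}\|\g_v\|_2
\le\frac{\kappa^{m+1}}{\delta c^r}\,\theta^{k+1}N_v
=\theta^{k+1}N_v.
\]
Thus $N_{k+1}\le\max\{N_k,N_{v(k)}\}$ for $k>m$. It follows that $N_k\le\max\{N_1,\dots,N_{m+1}\}\le\kappa^mN_1$ for all $k$, and \eqref{eq:equiv} gives the stated bound.
\end{proof}

\begin{remark}
For $\kappa\ge2$ we have $c\ge\sqrt{3/2}$, so $r=O(m\log\kappa)$. Every method covered by Theorem~\ref{thm:delay} therefore reaches $\|\g_k\|_2\le\varepsilon\|\g_1\|_2$, for $0<\varepsilon<1$, within
\[
O\big(\kappa\log(1/\varepsilon)+m\kappa\log^2\kappa\big)
\]
iterations, with an absolute implied constant. The RBB method is covered with $m=1$; if $\alpha_1\notin[a_n,a_1]$, one counts from $\x_2$. The proof of Theorem~\ref{thm:delay} also applies to a self-adjoint operator on a Hilbert space with spectrum in $[a_n,a_1]$, with $P_t$ its spectral projection for $(-\infty,t]$.
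\end{remark}

\end{document}
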